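# Sharp Bounds on Total Variable Importance for Dependent Binary Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Van der Laan (2005) measures the importance of an input by its average effect on the regression, adjusted for all other inputs, and estimates this parameter one input at a time. We ask how many inputs can be important at once. Suppose there are $J$ binary inputs, the outcome lies in $[0,1]$, and the conditional probability of each input given the others lies in $[\eta,1-\eta]$ for a fixed $\eta\in(0,1/2)$. All $J$ importances can then stay bounded away from zero as $J$ grows, but only if both the regression and the input distribution have high order interactions. We show that 1) if the regression has interactions of order at most $d$, the absolute importances sum to at most $d/\{2\sqrt{\eta(1-\eta)}\}$, and this constant is optimal; 2) if the log density of the inputs has interactions of order at most $r$, the squared importances sum to at most $C_\eta r$; and 3) for small $t$, the largest possible number of inputs with importance at least $t$ is of order $\min(J,d/t,r/t^2)$.

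We use these bounds to find, up to constants depending on $\eta$, the minimax total squared error for the whole list, given black box fits of the regression and the propensity scores. This result is for the least favorable fits and allows a continuous adjustment covariate. It assumes that the fitted predictor has moderate order and an error bound no smaller than the sampling error. Separate double robust estimators, their thresholded version, and the substitution estimator are each rate optimal in one of three regimes.

# 1 Introduction

A variable importance analysis returns a list with one number for each input. In the approach of van der Laan (2005), each input in turn plays the role of a treatment, and the remaining inputs play the role of confounders. Each entry of the list then has its own double robust estimator. That article argues for estimating the entries separately, and against reading them off a single fitted predictor.

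The entries are nevertheless features of one bounded regression function, so their total size might be limited. For independent inputs it is, by Bessel's inequality. But adjustment is needed precisely when the inputs are dependent, and then the orthogonality behind that inequality is lost. In this article we ask how many entries can be large, and what the answer implies for the choice between separate estimation and substitution.

To formalize the problem, let $O=(Z,X,Y)\sim P$. Here $X\in\{0,1\}^J$ contains the inputs of interest, such as mutation indicators, $Z$ is an arbitrary and possibly empty set of further covariates, and $Y\in[0,1]$. Let $W_j=(Z,X_{-j})$ and define
$$
\theta(X,Z)=E(Y\mid X,Z),\qquad \Pi_j=P(X_j=1\mid W_j),\qquad \ell_j=\log\frac{\Pi_j}{1-\Pi_j}.
$$
For a function $f(x,z)$, let $\Delta_jf$ be its value at $x_j=1$ minus its value at $x_j=0$, and let $\Psi_j(f)=E\,\Delta_jf(W_j)$. In the terminology of van der Laan (2005), $\Delta_j\theta$ is the *$W$-adjusted variable importance* of $X_j$, and
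$$
\psi_j=\Psi_j(\theta)
$$
is its *marginal variable importance*, with the average taken under $P$ itself. We write $\psi=(\psi_1,\dots,\psi_J)$.

For binary inputs we always assume positivity: for a fixed $\eta\in(0,1/2)$,
$$
\eta\le\Pi_j\le1-\eta\quad\text{a.s., for all } j. \tag{1}
$$
The conditional probability function $p(x\mid z)$, which we call the *design*, is then positive. We use the constants
$$
B=\log\frac{1-\eta}{\eta},\qquad \kappa=\cosh(B/2)=\frac1{2\sqrt{\eta(1-\eta)}},
$$
so that (1) reads $|\ell_j|\le B$.

A function $f(x,z)$ has *order* at most $d$ if, for each $z$, it is a sum of bounded functions of at most $d$ coordinates of $x$. The design has order at most $r$ if $\log p(x\mid z)$ does, or equivalently if every $\ell_j$ has order at most $r-1$. Thus $r=1$ is conditional independence given $Z$, and $r=2$ means that every propensity score is a main terms logistic regression in the other inputs. Neither definition imposes sparsity or weak dependence, and order $J$ is no restriction.

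## 1.1 An example in which every variable is important.

Let $J$ be odd, $S=\sum_j(X_j-1/2)$, $p(x)\propto e^{-B|S|}$ and $Y=I(S>0)$. Changing one input changes $|S|$ by at most one, so (1) holds. Binomial coefficients decrease away from the center, so
$$
P(|S|=k+1/2)\le e^{-Bk}P(|S|=1/2),
$$
and hence $P(|S|=1/2)\ge1-e^{-B}$. On this event more than half of the inputs have $\Delta_j\theta=1$. By symmetry,
$$
\psi_j\ge(1-e^{-B})/2\quad\text{for every } j.
$$
For instance, with all propensity scores in $[1/3,2/3]$, arbitrarily many inputs can each have importance at least $1/4$. Since $ES^2$ is bounded in $J$, the pairwise correlations in this example are $O(1/J)$. Small pairwise correlations therefore do not limit total importance.

## 1.2 Summary and organization of article.

In Section 2 we prove that $\sum_j|\psi_j|\le\kappa d$ when the regression has order $d$, under any design satisfying (1). For independent inputs a bound linear in $d$ follows from the classical Bernstein inequality for polynomials. For dependent inputs the best bound we know of is $d^2$. It follows from the pointwise inequality $\sum_j|\Delta_j\theta|\le d^2$ of Filmus et al. (2016), and cannot be improved without positivity. Our constant $\kappa$ is already needed for independent inputs, so dependence does not increase it.

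In Section 3 we deduce that $\sum_j\psi_j^2\le C_\eta r\operatorname{Var}\theta$ when the design has order $r$, for any regression. The case $r=1$ is Bessel's inequality for a product measure (O'Donnell (2014), Chapter 8). For $r=2$, positivity bounds the sum of the absolute interaction coefficients at each input. The result is then elementary, and close in spirit to the pseudo-likelihood variance bound of Chatterjee (2007). For $r\ge3$, positivity no longer bounds this sum independently of $J$. We also give consequences for unmeasured confounding and multiple testing. Section 4 shows that the two bounds are jointly sharp in order.

Section 5 treats estimation of the list. For a single parameter, Balakrishnan et al. (2023) and Jin and Syrgkanis (2025) showed that double robust estimators are rate optimal when only the accuracy of the nuisance fits is known. Kramer et al. (2026) study double robust estimation of a high dimensional vector of treatment effects under sparsity assumptions. The preprint arXiv:2612.43029 studies when accurate prediction yields accurate importances of Shapley type. We assume no sparsity of $\psi$. Under the conditions of Theorem 4, we obtain the minimax rate jointly in $n$, $J$, $d$, $r$ and the two nuisance errors.

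Section 6 states the implications for data analysis. Section 7 extends the two inequalities, with other constants, to categorical and continuous inputs.

# 2 Low order regression, arbitrary design: absolute importances.

**Theorem 1** *Assume (1). If $f$ is bounded and has order at most $d$, then*
$$
\sum_j|\Psi_j(f)|\le2\kappa d\,\|f\|_\infty,\qquad \sum_jE(\Delta_jf)^2\le4\kappa d\,\|f\|_\infty^2. \tag{2}
$$
*In particular, if $\theta$ has order at most $d$, then*
$$
\sum_j|\psi_j|\le\kappa d,\qquad \sum_jE(\Delta_j\theta)^2\le\kappa d. \tag{3}
$$
*For each $\eta$, no constant smaller than $\kappa$ makes the first inequality in (3) valid for all $d$ and $J$.*

The proof uses a commutator bound. A bound of this kind underlies the comparison of spectral sensitivity with approximate degree by Aaronson et al. (2021), and we take the idea from there. We derive it from Bernstein's theorem (Boas (1954), Theorem 11.1.2): if an entire function satisfies $|\phi(t)|\le Ce^{\tau|t|}$ on $\mathbb C$ and is bounded on $\mathbb R$, then $|\phi'(0)|\le\tau\sup_{\mathbb R}|\phi|$. We write $[H,F]=HF-FH$.

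**Lemma 1** *Let $\mu$ be a product of $J$ finite measures. Let $F$ be multiplication on complex $L^2(\mu)$ by a function $f$ of order at most $d$. Let $H=\sum_jH_j$, where $H_j$ is self-adjoint, acts only on coordinate $j$, and has norm at most one. Then $\|[H,F]\|\le2d\|f\|_\infty$.*

**Proof.** For unit vectors $v,v'$ put $\phi(t)=\langle v,e^{itH}Fe^{-itH}v'\rangle$. For real $t$ we have $|\phi(t)|\le\|f\|_\infty$.

Write $F=\sum_AF_A$, where $F_A$ multiplies by a bounded function of the coordinates in $A$, and $|A|\le d$. The $H_j$ commute with each other, and those with $j\notin A$ commute with $F_A$. Therefore
$$
e^{itH}F_Ae^{-itH}=e^{itH_A}F_Ae^{-itH_A},\qquad H_A=\sum_{j\in A}H_j.
$$
Since $\|H_A\|\le d$, it follows that $|\phi(t)|\le Ce^{2d|t|}$ on $\mathbb C$. Now apply Bernstein's theorem to $\phi'(0)=i\langle v,[H,F]v'\rangle$. $\square$

Evaluating a suitable commutator at the unit vector $\sqrt p$ bounds importances weighted by $\sqrt{\Pi_j(1-\Pi_j)}$. These weights cannot be removed by comparison, because $\Delta_jf$ changes sign. We remove them exactly, by giving $\sqrt p$ a complex phase and summing over phases.

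**Proof of Theorem 1.** It suffices to prove (2) conditionally on $Z$, so we suppress $Z$. Let $\mu$ be counting measure on $\{0,1\}^J$, and let $\omega_j\in\{-1,1\}$ be the sign of $\Psi_j(f)$. Let $K_j$ act on coordinate $j$ by the matrix $\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, and put $K=\sum_j\omega_jK_j$. Lemma 1 applies to $iK$, so $\|[K,F]\|\le2d\|f\|_\infty$.

The $(x,y)$ entry of $[K,F]$ is $K(x,y)\{f(y)-f(x)\}$. If $x$ and $y$ differ only in coordinate $j$, with common remaining coordinates $w$, this entry equals $\omega_j\Delta_jf(w)$ in either order. All other entries vanish.

For real $\xi$, consider the unit vector $v_\xi(x)=p(x)^{1/2+i\xi}$. Since
$$
2\sqrt{p(0,w)p(1,w)}=\frac{p(0,w)+p(1,w)}{\cosh(\ell_j(w)/2)},
$$
we obtain
$$
\langle v_\xi,[K,F]v_\xi\rangle=\sum_j\omega_j\,E\left\{\Delta_jf\,\frac{\cos(\xi\ell_j)}{\cosh(\ell_j/2)}\right\}. \tag{4}
$$
On $[-B,B]$ we have the absolutely convergent Fourier expansion
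$$
\cosh(u/2)=\sum_{k\in\mathbb Z}(-1)^kc_k\cos(\pi ku/B),\qquad c_k=\frac{2B\sinh(B/2)}{B^2+4\pi^2k^2}>0.
$$
Setting $u=B$ shows that $\sum_kc_k=\kappa$. Take $\xi=\pi k/B$ in (4), multiply by $(-1)^kc_k$, and sum over $k$. Because $|\ell_j|\le B$, the right side becomes $\sum_j|\Psi_j(f)|$. The left side is at most $\kappa\|[K,F]\|$. This proves the first inequality in (2).

For the second, let $H_j$ flip coordinate $j$. The nonzero entries of $[[H,F],F]$ are the values $(\Delta_jf)^2$, and its norm is at most $2\|f\|_\infty\|[H,F]\|\le4d\|f\|_\infty^2$. Its quadratic form at $v_0$ is
$$
\sum_jE\frac{(\Delta_jf)^2}{\cosh(\ell_j/2)}\ge\kappa^{-1}\sum_jE(\Delta_jf)^2.
$$
This proves (2), and $f=\theta-1/2$ gives (3).

For sharpness, let the inputs be independent Bernoulli$(p_0)$ variables with average $\bar X$, and let $\theta=\{1+T_d(2\bar X-1)\}/2$, where $T_d$ is the Chebyshev polynomial. As $J\to\infty$, $\sum_j|\psi_j|\to|T_d'(2p_0-1)|$. If $2p_0-1$ is a zero of $T_d$, this limit is $d/\{2\sqrt{p_0(1-p_0)}\}$. The zeros become dense as $d\to\infty$, so we can choose such values $p_0\ge\eta$ converging to $\eta$. $\square$

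By Jensen's inequality, the second bound in (3) also holds for the $V$-adjusted importances $E(\Delta_j\theta\mid V_j)$, for any choice of $V_j\subset W_j$.

# 3 Low order design, arbitrary regression: squared importances.

Define the inverse probability weights and their Gram matrix by
$$
\alpha_j=\frac{X_j}{\Pi_j}-\frac{1-X_j}{1-\Pi_j},\qquad G=E\,\alpha\alpha^\top.
$$
Conditioning on $W_j$ gives $\Psi_j(f)=E(\alpha_jf)$ and $E\alpha_j=0$. In particular, $G_{jk}=\Psi_k(\alpha_j)$. Each row of $G$ is thus itself a list of variable importances, and can be bounded with Theorem 1.

**Theorem 2** *Assume (1), and suppose that the design has order at most $r$. Put*
$$
\Gamma=4\kappa^2+2\kappa Be^B(r-1).
$$
*Then $\|G\|_{\rm op}\le\Gamma$, and every square integrable $f(X,Z)$ satisfies*
$$
\sum_j\Psi_j(f)^2\le\Gamma\operatorname{Var}f. \tag{5}
$$
*In particular, $\sum_j\psi_j^2\le\Gamma/4$.*

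**Proof.** First, $G_{jj}=E[1/\{\Pi_j(1-\Pi_j)\}]\le4\kappa^2$. Next, with $e_j=2X_j-1$,
$$
\alpha_j=e_j\{1+\exp(-e_j\ell_j)\}=2e_j+\sum_{m\ge1}\frac{(-1)^m}{m!}e_j^{m+1}\ell_j^m.
$$
Apply Theorem 1 to the inputs other than $X_j$, with $(Z,X_j)$ in the role of $Z$. Their propensity scores are unchanged. The term $2e_j$ does not depend on these inputs. The $m$th term of the series has order at most $m(r-1)$ and is bounded by $B^m/m!$. Hence
$$
\sum_{k\ne j}|G_{jk}|\le2\kappa(r-1)\sum_{m\ge1}\frac{mB^m}{m!}=2\kappa(r-1)Be^B.
$$
The norm of a symmetric matrix is at most its largest absolute row sum, so $\|G\|_{\rm op}\le\Gamma$.

Finally, the vector $c=(\Psi_j(f))_j$ satisfies
$$
\|c\|^2=E\{c^\top\alpha\,(f-Ef)\}\le\|c\|\sqrt{\Gamma\operatorname{Var}f},
$$
which gives (5). $\square$

## 3.1 Unmeasured confounding.

Van der Laan (2005) notes that an input can be important because it stands in for an unmeasured cause. Theorem 2 limits how much of the list can be explained in this way.

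**Result 1** *Suppose that the assumptions of Theorem 2 hold with $Z=(Z_0,U)$, where $U$ is unrecorded. Let $\psi^\circ$ be the list computed from $\theta^\circ=E(Y\mid X,Z_0)$. Then*
$$
\|\psi^\circ-\psi\|^2\le\Gamma\,E(\theta-\theta^\circ)^2,\qquad \|\psi^\circ\|^2\le\Gamma/4.
$$

**Proof.** Apply (5) to $\theta^\circ-\theta$ and to $\theta^\circ$. $\square$

Summing the one-parameter bias bounds of Chernozhukov et al. (2021) can produce a factor $J$ in place of $\Gamma$. Zheng et al. (2021) obtain joint restrictions on confounding biases in Gaussian models. Here the dimension of $U$ and the form of the regression are unrestricted, but positivity and the order condition must hold given $U$. The second inequality shows that a bound on squared importances also holds for mixtures of such designs, for example latent class models, whose own order can be $J$.

## 3.2 Inference and testing.

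The efficient influence curve for $\psi_j$ in the nonparametric model is $\Delta_j\theta-\psi_j+\alpha_j(Y-\theta)$ (van der Laan (2005), Theorem 1). Let $\Sigma$ be the covariance matrix of these $J$ curves, and let $R$ be their correlation matrix.

**Result 2** *Assume (1), regression order at most $d$, design order at most $r$, and $\operatorname{Var}(Y\mid X,Z)\ge\sigma_0^2>0$. Then*
$$
\|R\|_{\rm op}\le\Lambda:=\frac{\kappa d+\Gamma/4}{4\sigma_0^2}.
$$
*If $T\sim N(0,R)$, then for all square integrable functions $f_j$,*
$$
\operatorname{Var}\sum_jf_j(T_j)\le\Lambda\sum_j\operatorname{Var}f_j(T_j).
$$

**Proof.** We have
$$
\Sigma=\operatorname{Cov}\{(\Delta_j\theta)_j\}+E\{\operatorname{Var}(Y\mid X,Z)\,\alpha\alpha^\top\}.
$$
The first matrix has trace at most $\kappa d$ by (3), and the second has norm at most $\Gamma/4$. Also $\Sigma_{jj}\ge\sigma_0^2E\alpha_j^2\ge4\sigma_0^2$. This bounds $R$.

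The second statement follows by a known argument (e.g., Guo and Zhang (2022)). Expand each $f_j$ in orthonormal Hermite polynomials. The terms of degree $k$ contribute a quadratic form in the $k$th entrywise power of $R$. That power has norm at most $\|R\|_{\rm op}$, since entrywise multiplication by a correlation matrix is a contraction. $\square$

Thus, in the Gaussian limit, the number of false rejections at any fixed threshold has variance at most $\Lambda$ times its value under independence. The factor $\Lambda$ does not depend on $J$.

# 4 The number of important variables.

**Theorem 3** *There are positive constants $c,C,t_0$, depending only on $\eta$, with the following property. Let $1\le d,r\le J$ and $0<t\le t_0$. Among distributions satisfying (1), with regression order at most $d$ and design order at most $r$,*
$$
c\min\Big(J,\frac dt,\frac r{t^2}\Big)\le\max_P\#\{j:|\psi_j|\ge t\}\le C\min\Big(J,\frac dt,\frac r{t^2}\Big).
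$$

In particular, the linear dependence on $r$ in Theorem 2 is optimal. The lower bound uses the following construction, which we need again in Section 5. It depends on two numbers $0<t\le\delta\le1$.

**The design.** On a block of $b$ inputs let $\zeta=\sum_i(x_i-1/2)$, and give the block the law proportional to $e^{-B|\zeta|/2}$. There is a constant $\nu=\nu(\eta)\ge1$ such that, for every $b$,
$$
E\zeta=0,\qquad E\,\zeta^2e^{B|\zeta|/4}\le\nu. \tag{6}
$$
To see this, start from the law proportional to $e^{-B|\zeta|/2}$ on $\mathbb Z$ or $\mathbb Z+1/2$. The law of $\zeta$ is obtained by reweighting it by a binomial coefficient, which is nonincreasing in $|\zeta|$. Such a reweighting cannot increase the mean of an increasing function of $|\zeta|$.

A *block design* consists of independent blocks of size $b$, with any remaining inputs independent fair coins. It has order at most $b$ and satisfies $|\ell_j|\le B/2$.

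**The sizes.** Put
$$
N_0=\min(J,\lfloor d/t\rfloor),\quad b=\min(r,N_0),\quad m=\min(\lfloor N_0/b\rfloor,\lfloor\delta^2/t^2\rfloor),\quad N=mb.
$$
These are positive integers. Using $\lfloor y\rfloor\ge y/2$ for $y\ge1$, we find
$$
N\le\min(J,d/t),\qquad mt^2\le\delta^2,\qquad Nt^2\ge\tfrac14\rho(t), \tag{7}
$$
where
$$
\rho(t)=\min(Jt^2,\ dt,\ r\delta^2).
$$

**The regression.** Put $c_1=\min(B/4,\nu^{-1/2})$, $c_0=c_1/144$ and $a=c_0t$. There is a polynomial $\varphi$ of degree at most $d$ such that, on $[-N/2,N/2]$,
$$
\varphi(0)=0,\quad\varphi'(0)=a,\quad|\varphi|\le1,\quad|\varphi'|\le2a,\quad|\varphi''|\le9a^2. \tag{8}
$$
If $aN\le1$, take $\varphi(y)=ay$. Otherwise let $k$ be the least odd integer with $k\ge aN$, so that $k\le3aN\le d$. The function $Q(u)=\sin(k\arcsin u)$ is a polynomial of degree $k$. On $|u|\le1/2$ it satisfies $|Q'|\le2k/\sqrt3$, and the equation $(1-u^2)Q''=uQ'-k^2Q$ gives $|Q''|\le3k^2$. Hence $\varphi(y)=(aN/k)\,Q(y/N)$ satisfies (8).

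Now let $S=\sum_{j\in A}\omega_j(X_j-1/2)$, where $|A|=N$ and $\omega_j=\pm1$. For $j\in A$, $\omega_j\Delta_j\varphi(S)$ is the integral of $\varphi'$ over a unit interval with endpoint $S$. It is therefore at least $a\{1-9a(|S|+1)\}$. By (7), $a\sqrt m\le c_0\delta$. So under any design with $ES^2\le2m\nu$,
$$
\omega_j\Psi_j(\varphi(S))\ge a/2\quad(j\in A),\qquad \|\varphi(S)\|_{L^2}\le2a\sqrt{2m\nu}\le\delta/2. \tag{9}
$$

**Proof of Theorem 3.** The upper bound follows from Theorems 1 and 2. For the lower bound let $t_0=c_0/8$, and carry out the construction with $\delta=1$ and with $t'=8t/c_0$ in place of $t$. Use a block design with $m$ blocks, let $S$ be the sum of their block sums, and put $\theta=1/2+\varphi(S)/4$. By (6) and (9), $N$ inputs have importance at least $a/8=t$. By (7), $N\ge\frac14\min(J,d/t',r/t'^2)$. $\square$

# 5 Minimax estimation of the list.

We observe $n$ i.i.d. copies of $O$. Fix $1\le d,r\le J$ and $\epsilon\in[0,1]$, put
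$$
\sigma^2=\frac1n\log\Big(e+\frac J{d\sqrt n}\Big),
$$
and let $\delta$ satisfy $\sigma\le\delta\le1$.

We are given fits $\theta_n$ and $\Pi_{jn}$. They are regarded as fixed functions, for example because they come from an independent sample. We call them *admissible* if each $\Pi_{jn}$ takes values in $[\eta,1-\eta]$, and $\theta_n$ takes values in $[0,1]$ and has order at most $n\delta^2$. An average of trees of depth at most $n\delta^2$ meets the order condition, which is used only for the variance of the substitution estimator.

Let $\mathcal M$ consist of all distributions with $Z\in[0,1]$ that satisfy (1), have regression order at most $d$ and design order at most $r$, and obey
$$
\|\theta-\theta_n\|_{L^2(P)}\le\delta,\qquad\max_j\|\Pi_j-\Pi_{jn}\|_{L^2(P)}\le\epsilon.
$$
The minimax risk for the least favorable fits is
$$
\mathcal R=\sup_{\text{admissible fits}}\ \inf_{\hat\psi}\ \sup_{P\in\mathcal M}E_P\|\hat\psi-\psi\|^2.
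$$

Let $P_n$ be the empirical distribution, and let $\alpha_{jn}$ be $\alpha_j$ with $\Pi_{jn}$ in place of $\Pi_j$. The substitution and double robust estimators of van der Laan (2005) are
$$
\psi^{\rm sub}_{jn}=P_n\Delta_j\theta_n,\qquad\psi^{\rm dr}_{jn}=P_n\{\Delta_j\theta_n+\alpha_{jn}(Y-\theta_n)\}.
$$
We also consider the soft-thresholded estimator $\psi^{\rm thr}_{jn}=\operatorname{sign}(\psi^{\rm dr}_{jn})(|\psi^{\rm dr}_{jn}|-\tau)_+$.

**Theorem 4** *Let $1\le d,r\le J$, $0\le\epsilon\le1$ and $\sigma\le\delta\le1$, and put $s=\sigma+\epsilon\delta$. Up to constant factors depending only on $\eta$,*
$$
\mathcal R\asymp\min\{Js^2,\ ds,\ r\delta^2\}.
$$
*For all admissible fits, the risks of $\psi_n^{\rm dr}$, $\psi_n^{\rm thr}$ and $\psi_n^{\rm sub}$ are at most constant multiples of the first, second and third terms respectively, for a suitable $\tau\asymp s$.*

The next three subsections give the proof. The right side is $\rho(s)$, and $\rho(s)\le4\max\{\rho(\sigma),\rho(\epsilon\delta)\}$. For the lower bound it therefore suffices to treat $\sigma$ and $\epsilon\delta$ separately.

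## 5.1 Upper bounds.

Write $\psi^{\rm dr}_{jn}=\psi_j+b_j+\xi_j$ with $E\xi_j=0$. The bias is
$$
b_j=E\{(\alpha_{jn}-\alpha_j)(\theta-\theta_n)\},\qquad\text{so}\quad|b_j|\le\eta^{-2}\epsilon\delta.
$$
The summands of $\psi^{\rm dr}_{jn}$ are bounded by $C_0=1+1/\eta$. The risk of $\psi_n^{\rm dr}$ is therefore at most $J(C_0^2/n+\eta^{-4}\epsilon^2\delta^2)\lesssim Js^2$.

For thresholding, take $\tau=\eta^{-2}\epsilon\delta+\tau_0$ with $\tau_0=\sqrt2C_0\sigma$. If $|b_j+\xi_j|\le\tau$, the thresholded estimate lies between $0$ and $\psi_j$, and within $2\tau$ of $\psi_j$. Soft thresholding is 1-Lipschitz, so in general
$$
|\psi^{\rm thr}_{jn}-\psi_j|\le\min(|\psi_j|,2\tau)+(|\xi_j|-\tau_0)_+.
$$
Hoeffding's inequality gives $P(|\xi_j|>y)\le2\exp\{-ny^2/(2C_0^2)\}$. Integrating this tail yields
$$
E(|\xi_j|-\tau_0)_+^2\le\frac{4C_0^2}ne^{-n\sigma^2}\le\frac{4C_0^2d}{J\sqrt n}.
$$
By Theorem 1, the risk of $\psi_n^{\rm thr}$ is at most
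$$
4\tau\sum_j|\psi_j|+8C_0^2d/\sqrt n\lesssim ds.
$$
This is the usual calculation for an $\ell_1$ ball (Donoho and Johnstone (1994)), with the radius supplied by Theorem 1.

Finally, Theorem 2 bounds the squared bias of $\psi_n^{\rm sub}$, and Theorem 1 bounds its variance:
$$
E\|\psi_n^{\rm sub}-\psi\|^2\le\sum_j\Psi_j(\theta_n-\theta)^2+\frac1n\sum_jE(\Delta_j\theta_n)^2\le(\Gamma+\kappa)\delta^2\lesssim r\delta^2.
$$

## 5.2 Lower bound from sampling error.

Use the construction of Section 4 with $t=\sigma$, and put $M=\lfloor J/N\rfloor\ge1$. Take a block design with $mM$ blocks, arranged in $m$ groups of $M$ blocks. Let $\Pi_{jn}$ be its propensity scores and let $\theta_n=1/2$. Let $Y$ be binary, and let $Z$ be uniform and independent of $(X,Y)$.

A parameter $\omega$ selects one block and one sign in each group. Let $S_\omega$ be the signed sum of the selected block sums, and put $\theta_\omega=1/2+\varphi(S_\omega)/4$. By (9), each of these distributions belongs to $\mathcal M$. On a selected block the importances have the selected sign and absolute value at least $a/8$. All other importances vanish.

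Fix the selections in all groups but one. Any two of the remaining $2M$ choices give importance vectors whose restrictions to that group are at distance at least $\sqrt b\,a/8$. Since $\theta_\omega\in[1/4,3/4]$, the Kullback–Leibler divergence between the corresponding laws of the sample is at most
$$
\tfrac{16}3\,nE(\theta_\omega-\theta_{\omega'})^2\le\tfrac43\,na^2E(S_\omega-S_{\omega'})^2\le6n\nu a^2.
$$
We have $N\le d/\sigma\le d\sqrt n$, and so $n\sigma^2\le\log(e+2M)\le3\log(2M)$. The divergence is thus at most $18\nu c_0^2\log(2M)\le\frac1{10}\log(2M)$.

It follows that every test among the $2M$ choices has average error probability at least $1/3$. This is Fano's inequality for $M\ge2$ and Pinsker's inequality for $M=1$ (Tsybakov (2009), Chapter 2). Apply it to the test that picks the candidate nearest to $\hat\psi$ on the group. The average squared error on that group is then at least $\frac13b(a/16)^2$.

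Averaging over the other selections and summing over the $m$ groups gives, by (7),
$$
\mathcal R\ge\tfrac13N(a/16)^2\gtrsim\rho(\sigma).
$$

## 5.3 Lower bound from nuisance error.

We may assume $\epsilon>0$. As in Robins and Ritov (1997), we hide a confounder in a fine partition of $Z$. Here it must bias $N$ importances at once while preserving both order constraints. We arrange this with an integration by parts identity of Stein's type.

Use the construction with $t=\epsilon\delta$. Let $q$ be a block design with $m$ blocks, and let $S$ be the sum of their block sums. Let $\Pi_{jn}$ be the propensity scores of $q$, and let $\theta_n=1/2$. Put $h=c_1\epsilon$, so that
$$
h\le B/4,\qquad m\nu h^2\le1,\qquad a/h=\delta/144.
$$

Let $(U,X)$ have joint density proportional to $q(x)e^{huS}$ on $[-1,1]\times\{0,1\}^J$. Given $U=u$, the design has order at most $r$ and satisfies (1). Its propensity scores differ from $\Pi_{jn}$ by at most $h/4\le\epsilon$.

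By (6) and the inequality $Ee^{\beta\zeta}\ge1$, the second derivative of $\beta\mapsto\log Ee^{\beta\zeta}$ is at most $\nu$ for $|\beta|\le B/4$. This function and its first derivative vanish at zero. Consequently
$$
E(S^2\mid U)\le m\nu+(m\nu h)^2\le2m\nu,
$$
so (9) applies conditionally on $U$. Also, the density of $U$ is proportional to a function with values in $[1,e^{1/2}]$. Hence $E(1-U^2)\ge1/3$.

Since $\varphi(0)=0$, the function $\chi(y)=\varphi(y)/y=\int_0^1\varphi'(\beta y)\,d\beta$ is a polynomial. By (8), $|\chi|\le2a$ and $|\chi'|\le9a^2/2$. Define
$$
g(x,u)=(1-u^2)\varphi(S)-\frac{2u}h\chi(S),
$$
which has order at most $d$. It satisfies
$$
g(x,u)\,e^{huS}=\frac{\chi(S)}h\,\frac{\partial}{\partial u}\big\{(1-u^2)e^{huS}\big\}.
$$
Integrating over $u\in[-1,1]$ gives
$$
E\{g(X,U)\mid X\}=0. \tag{10}
$$
The second term of $g$ is bounded by $\delta/36$, and it changes by at most $9a^2/h\le a/16$ when one input changes. Together with (9), this gives
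$$
|g|\le2,\qquad E(g^2\mid U)\le\delta^2,\qquad E(\Delta_jg\mid U)\ge(1-U^2)\frac a2-\frac a{16}, \tag{11}
$$
where the last inequality holds for each of the $N$ inputs in the blocks.

Now let $Z$ be uniform, and divide $[0,1]$ into $L$ equal intervals. Draw $u_1,\dots,u_L$ independently from the law of $U$. On interval $l$, let $X$ have its conditional law given $U=u_l$. Let $Y$ be binary, and consider two choices of regression on that interval:
$$
\theta^{(0)}=1/2,\qquad\theta^{(1)}=1/2+g(x,u_l)/4.
$$
By (11), this defines two priors supported on $\mathcal M$.

Under the first prior, $\psi=0$. Under the second, $L^{-1}\sum_l(1-u_l^2)\ge1/4$ with probability tending to one as $L\to\infty$. On that event, (11) shows that $N$ importances are at least $a/64$.

Suppose that $Z_1,\dots,Z_n$ fall in distinct intervals. Under either mixture the $X_i$ are then i.i.d. with the same marginal law, and by (10) the $Y_i$ are fair coins independent of them and of each other. The total variation distance between the two mixtures is therefore at most $n^2/L$.

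For any estimator, consider the test that selects the second prior when $\|\hat\psi\|\ge\sqrt N\,a/128$. Its two error probabilities sum to at least $1-n^2/L$. Letting $L\to\infty$ gives
$$
\mathcal R\ge\tfrac12N(a/128)^2\gtrsim\rho(\epsilon\delta).
$$
This completes the proof of Theorem 4. $\square$

# 6 A road map for data analysis involving many variables.

The following statements concern total squared error under the conditions of Theorem 4. They do not affect the case for a targeted estimator when a confidence interval for one variable is wanted.

**No structure:** If $d=r=J$, the minimax risk has order $J(1/n+\epsilon^2\delta^2)$. Estimating each importance separately, as van der Laan (2005) recommends, is rate optimal. In the worst case the squared product bias must be paid $J$ times.

**Low order regression:** Thresholding gives risk at most a constant times $ds$, for any design satisfying (1). This depends on $J$ only logarithmically, and is smaller than $Js^2$ once $J>d/s$.

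**Low order design:** The substitution estimator has risk at most a constant times $r\delta^2$, for any regression. It uses no propensity scores, and is rate optimal whenever $r\delta^2\le\min(Js^2,ds)$. For a long list, a predictor tuned only for prediction can therefore be the right source of variable importances.

Choosing among the three estimators, and choosing $\tau$, uses $d,r,\epsilon$ and $\delta$. We have not constructed an estimator that adapts to these quantities.

# 7 Generalization and conclusion

## 7.1 Categorical and continuous variables.

Suppose that, given $Z$, the inputs have a positive density $p$ with respect to a product $\mu$ of probability measures $\mu_j$. Replace (1) by the assumption that $p(x\mid z)\le\lambda\,p(y\mid z)$ whenever $x$ and $y$ differ in one coordinate. Given functions $\gamma_j$ with $|\gamma_j|\le1$ and $\int\gamma_j\,d\mu_j=0$, define
$$
\Psi_j(f)=\int\gamma_j(a)\,Ef(a,W_j)\,d\mu_j(a).
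$$
Up to scale, this covers the contrast between two levels of a categorical input. It also covers the slope of a linear working model for the marginal importance of a bounded continuous input.

**Theorem 5** *Under these assumptions, every bounded $f$ of order at most $d$ satisfies*
$$
\sum_j|\Psi_j(f)|\le4d\sqrt\lambda\,\|f\|_\infty.
$$
*If the design has order at most $r$, every square integrable $f$ satisfies*
$$
\sum_j\Psi_j(f)^2\le4\lambda^{3/2}(1+r\log\lambda)\operatorname{Var}f.
$$

**Proof.** For the first inequality we condition on $Z$. Write $y$ for $x$ with coordinate $j$ replaced by $a$, and put $\ell=\log\{p(x)/p(y)\}$. The operator $K_jv(x)=\int\gamma_j(a)v(y)\,d\mu_j(a)$ has norm at most one. Let $K=\sum_j\omega_jK_j$, where $\omega_j$ is the sign of $\Psi_j(f)$. Applying Lemma 1 to $(K+K^*)/2$ and $(K-K^*)/(2i)$ gives $\|[K,F]\|\le4d\|f\|_\infty$.

With $v_\xi=p^{1/2+i\xi}$,
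$$
\int\bar v_\xi\,[K,F]v_\xi\,d\mu=\sum_j\omega_j\iint\gamma_j(a)\{f(y)-f(x)\}\,p(x)\,e^{-\ell/2-i\xi\ell}\,d\mu_j(a)\,d\mu(x).
$$
Multiply by $\lambda^{1/2+i\xi}$, and average over a Cauchy variable $\xi$ with characteristic function $e^{-|u|/2}$. Since $\ell\le\log\lambda$, the average of $\lambda^{1/2+i\xi}e^{-\ell/2-i\xi\ell}$ is one. The right side becomes $\sum_j|\Psi_j(f)|$, and the left side has modulus at most $\sqrt\lambda\,\|[K,F]\|$.

For the second inequality, we have $\Psi_j(f)=E(\alpha_jf)$ and $E\alpha_j=0$, where
$$
\alpha_j(x)=\gamma_j(x_j)\int e^{-\ell}\,d\mu_j(a).
$$
Expand the exponential. The $m$th term has order at most $mr+1$ and is bounded by $(\log\lambda)^m/m!$. The first inequality then bounds each absolute row sum of $E\alpha\alpha^\top$ by $4\lambda^{3/2}(1+r\log\lambda)$. We conclude as in Theorem 2. $\square$

## 7.2 Conclusion

Positivity makes each marginal variable importance identifiable, but it allows every input to be important. Under positivity, total importance is bounded independently of $J$ as soon as either the regression or the design has bounded order. For binary inputs, the two bounds determine the possible number of important variables and, under the conditions of Theorem 4, the minimax risk for the list. The dependence on $\eta$ is optimal in the bound $\sum_j|\psi_j|\le\kappa d$. We have not determined the optimal dependence on $\eta$ in the other results.
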